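# How much must bounded noise fold? Sharp worst-case bounds for sparse unmixing and optimal multi-penalty reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-penalty regularization separates a sparse signal from noise that is added before the measurement and is bounded in $\ell_q$, $2\le q\le\infty$. We ask how much such noise must be amplified when both the measurement matrix and the reconstruction method may be chosen freely. For $k$-sparse signals in $\mathbb R^N$ and $kN^\theta\le m\le N/2$ measurements, we determine the answer up to constants in every $\ell_r$-norm. If the noise entries are bounded by $\eta$, the optimal worst-case error has order $\eta\frac Nm\sqrt k$ in the maximum norm and $\eta\frac Nm\sqrt{k\log 2k}$ in the Euclidean norm. With a Gaussian matrix, no method does better than order $\eta\frac Nm\sqrt m$. The lower bounds come from a greedy construction that applies to every matrix. They are attained by a single sparse binary matrix together with the $\ell_p$–$\ell_q$ multi-penalty functional, for any $0\le p\le1$ and an explicit choice of parameters. As consequences, we obtain the order of the smallest amplitude that permits support identification, and of the best constant of $\ell_q$-instance optimality for $q>2$.

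## 1 Introduction

A signal is often perturbed before it reaches the measuring device. A compressive device then adds up many entries of the perturbation in each measurement, so that noise which is negligible in every coordinate can imitate a large feature of the signal. This effect is known as noise folding.

We study it in the unmixing model of Naumova and Peter [19],
$$
y=T(u^\dagger+v^\dagger),\qquad \#\operatorname{supp}u^\dagger\le k,\qquad \|v^\dagger\|_q\le\eta, \tag{1}
$$
where $T\in\mathbb R^{m\times N}$ and $2\le q\le\infty$. They reconstruct $u^\dagger$ by minimizing
$$
J_{p,q}(u,v)=\|T(u+v)-y\|_2^2+\alpha\|u\|_p^p+\beta\|v\|_q^q. \tag{2}
$$
We omit their additional term $\varepsilon\|v\|_2^2$, as they do in finite dimensions. Their experiments use Gaussian matrices and show no advantage of $q>2$ over $q=2$, although the noise has uniformly bounded entries. This leads us to ask what an $\ell_q$-bound on the noise is worth if the measurements are designed to exploit it.

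A small example indicates what to expect. For $T=(1\ \ 1)$, the spike $(2\eta,0)$ and the noise $(\eta,\eta)$ produce the same datum. More generally, if $T$ sums $m$ disjoint blocks of equal length, noise of height $\eta$ imitates a spike of height $\eta N/m$. Such a matrix cannot locate a spike inside its block, so the measurements have to overlap. A Gaussian matrix has complete overlap, and there the same noise imitates a spike whose height is of order $\eta N/\sqrt m$. The problem is to decide how much of the extra factor $\sqrt m$ is unavoidable.

Write $\Sigma_k$ for the set of $k$-sparse vectors and define the *amplification factors*
$$
E_{q,r}(T,k)=\inf_{D}\ \sup_{u\in\Sigma_k,\ \|v\|_q\le1}\|D(T(u+v))-u\|_r,\qquad
E_{q,r}(m,N,k)=\inf_{T\in\mathbb R^{m\times N}}E_{q,r}(T,k).
$$
Here $D$ ranges over all maps $\mathbb R^m\to\mathbb R^N$. For $kN^\theta\le m\le N/2$ and large $N$, we establish the following.

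- For every $2<q\le\infty$,
$$
E_{q,r}(m,N,k)\asymp\Big(\frac Nm\Big)^{1-1/q}\cdot
\begin{cases}
k^{1/r-1/q},&1\le r<2,\\
k^{1/2-1/q}\sqrt{\log 2k},&r=2,\\
k^{1/2-1/q},&2<r\le\infty.
\end{cases}
$$
In particular, the logarithm in the Euclidean error is necessary for every matrix and every method.
- One binary matrix attains all these bounds when it is combined with (2). A limiting form of $J_{1,\infty}$, which is a linear program, attains them without knowledge of $q$ or $\eta$.
- For $q,r>2$, Gaussian matrices miss the optimum by a factor of order $(m/k)^{1/2-1/q}$, whatever method is used.

The closest earlier result is due to Cohen, Dahmen and DeVore [7], who showed that Euclidean noise is amplified by at least order $\sqrt{N/m}$ in the Euclidean norm. The stability theorem of Candès, Romberg and Tao [5] gives a matching bound for Gaussian matrices when $m\ge Ck\log(eN/k)$. This settles $q=r=2$. By Hölder's inequality it also gives $E_{q,r}\le CN^{1-1/q}/\sqrt m$ for $q,r\ge2$. We are not aware of an earlier improvement of this estimate for $q>2$, or of a lower bound that captures the dependence on $k$.

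Folding of random noise is analyzed in [2]. Artina, Fornasier and Peter [3] give sufficient conditions for support identification under deterministic $\ell_q$-noise with $1\le q\le2$. Grasmair and Naumova [14] treat noise bounded in $\ell_\infty$ and derive a matrix-dependent signal-to-noise ratio that suffices for $J_{1,2}$. The quadratic noise penalty is studied further in [6, 16]. These works do not determine the best worst-case guarantee over all matrices.

Our matrix uses ideas from combinatorial sketching. Its sparsest layer plays the role of the expanders in [4], and its densest layer that of the incoherent matrices in [20]. Hashing at several scales appears in [12]. Those results measure the perturbation in the full $\ell_1$-norm, whereas we obtain estimates in which only its $O(kN/m)$ largest entries appear. Restricted isometries in $\ell_q$ would not cover our range, since they require order $k^q$ rows for $2<q<\infty$ [1].

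Section 2 states the main theorem and proves the lower bounds. Section 3 constructs the matrix and proves a localized inequality of Kashin type for its kernel. Section 4 derives the error bounds for multi-penalty regularization, compares them with Gaussian measurements, and ends with a guideline.

## 2 The amplification factor: lower bounds

### 2.1 Notation and main result

We write $[N]=\{1,\dots,N\}$ and $\mathbf e_j$ for the coordinate vectors. The moduli of the entries of $x$, in nonincreasing order and continued by zeros, are $x_1^*\ge x_2^*\ge\cdots$. We use the norms
$$
\|x\|_{r,s}=\|(x_1^*,\dots,x_s^*)\|_r,\qquad \|x\|_{(s)}=\|x\|_{1,s}.
$$
We set $0^0=0$, so that $\|u\|_0^0$ counts nonzero entries. As in [19], the $q$-th power of a norm or of a noise level means its first power when $q=\infty$. Finally,
$$
\kappa_r(k)=\begin{cases}k^{1/r},&1\le r<2,\\ \sqrt{k\log 2k},&r=2,\\ \sqrt k,&2<r\le\infty.\end{cases}
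$$

**Theorem 1.** *Fix $0<\theta<1$, $2\le q\le\infty$ and $1\le r\le\infty$, with $(q,r)\ne(2,2)$. If $N\ge N_0(\theta)$, $k\ge1$ and $kN^\theta\le m\le N/2$, then*
$$
E_{q,r}(m,N,k)\asymp (N/m)^{1-1/q}\,k^{-1/q}\,\kappa_r(k), \tag{3}
$$
*with constants depending only on $\theta,q,r$.*

The lower bound occupies the rest of this section. The upper bound is completed in Section 4.1.

### 2.2 Preliminary lemmas

**Lemma 1.** *If $w\in\Sigma_k$, $Tw=Tv$ and $\|v\|_q\le\eta$ with $\eta>0$, then $E_{q,r}(T,k)\ge\|w\|_r/\eta$.*

*Proof.* The pairs $\pm(w,-v)/\eta$ both produce the datum $0$. The vector $D(0)$ is at distance at least $\|w\|_r/\eta$ from one of $\pm w/\eta$. ∎

To treat matrices whose columns have very different influence, we use a reweighting theorem of Cohen, Lee, Musco, Musco, Peng and Sidford.

**Lemma 2** ([8, Theorem 2]). *Let $A\in\mathbb R^{m\times N'}$ and $\delta>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $m/\delta$ of them different from $1$, such that the orthogonal projection $P$ onto the row space of $A\Omega$ satisfies $P_{jj}\le\delta$ for all $j$.*

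The argument of [7] imitates a spike $\mathbf e_i$ by its projection onto the row space. We flatten this projection by spending further spikes, which are chosen by an orthogonal greedy algorithm (see [9]).

**Lemma 3.** *Let $A\in\mathbb R^{m\times N'}$, $m/N'<\delta<1$, and let $1=t_0\ge t_1\ge\cdots$ be positive. There are an index $i$, numbers $a_l\ge0$ with $\sum_la_l\le1$, and vectors $w^{(l)},v^{(l)}$ such that, for all $l\ge0$,*
$$
Aw^{(l)}=Av^{(l)},\qquad w_i^{(l)}\ge1-\delta,\qquad
\#\operatorname{supp}w^{(l)}\le1+\sum_{j<l}\frac{a_j}{t_{j+1}^2}, \tag{4}
$$
$$
\|v^{(l)}\|_\infty\le\delta t_l,\qquad \|v^{(l)}\|_2^2\le\delta,\qquad
\|v^{(l)}-v^{(l+1)}\|_2^2\le\delta a_l. \tag{5}
$$

*Proof.* Take $\Omega$ and $P$ from Lemma 2. Since $m/\delta<N'$, some index $i$ has $\Omega_{ii}=1$. Put $f_j=P\mathbf e_j$, so that $\|f_j\|_2^2\le\delta$.

For $S\subset[N']\setminus\{i\}$, let $x_S$ be the component of $f_i$ orthogonal to $\operatorname{span}\{f_j:j\in S\}$. It lies in the range of $P$, so its $j$-th entry is $\langle x_S,f_j\rangle$. In particular, its $i$-th entry equals $\|x_S\|_2^2\le\delta$. If an entry $j\ne i$ exceeds $\delta t$ in modulus, then $j\notin S$ and
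$$
\|x_{S\cup\{j\}}\|_2^2\le\|x_S\|_2^2-\frac{\langle x_S,f_j\rangle^2}{\|f_j\|_2^2}\le\|x_S\|_2^2-\delta t^2. \tag{6}
$$

Start with $S_0=\emptyset$, for which all entries are at most $\delta$ in modulus. Obtain $S_{l+1}$ from $S_l$ by adding such indices one at a time, with $t=t_{l+1}$, until none is left. Write $x^{(l)}=x_{S_l}$ and define $a_l$ by
$$
\delta a_l=\|x^{(l)}\|_2^2-\|x^{(l+1)}\|_2^2=\|x^{(l)}-x^{(l+1)}\|_2^2.
$$
The second equality holds because the spans are nested. Then $\sum_la_l\le1$, and (6) gives $|S_{l+1}\setminus S_l|\le a_l/t_{l+1}^2$.

We have $x^{(l)}=P(\mathbf e_i-u^{(l)})$ for some $u^{(l)}$ supported in $S_l$. Hence $\mathbf e_i-u^{(l)}-x^{(l)}\in\ker P=\ker A\Omega$. Set
$$
w^{(l)}=\Omega\big((1-x_i^{(l)})\mathbf e_i-u^{(l)}\big),\qquad
v^{(l)}=\Omega\big(x^{(l)}-x_i^{(l)}\mathbf e_i\big).
$$
These vectors satisfy (4). They satisfy (5) because neither deleting a coordinate nor multiplying by $\Omega$ increases the norms involved. ∎

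### 2.3 Imitating one spike

We repeatedly use the inequality $\|v\|_q\le\|v\|_2^{2/q}\|v\|_\infty^{1-2/q}$.

**Proposition 1.** *For all $1\le m<N$, $k\ge1$, $2\le q\le\infty$, $1\le r\le\infty$ and $T\in\mathbb R^{m\times N}$,*
$$
E_{q,r}(T,k)\ge\Big(1-\frac mN\Big)\Big(\frac Nm\Big)^{1-1/q}k^{1/2-1/q}.
$$
*In particular, $E_{\infty,\infty}(T,k)\ge(N/m-1)\sqrt k$.*

*Proof.* For $k\ge2$, apply Lemma 3 with $t_l=t\in(k^{-1/2},1)$ for all $l\ge1$. Then $\#\operatorname{supp}w^{(1)}<k+1$, and
$$
\|w^{(1)}\|_r\ge w_i^{(1)}\ge1-\delta,\qquad \|v^{(1)}\|_q\le\delta^{1-1/q}t^{1-2/q}.
$$
Use Lemma 1 and let $t\downarrow k^{-1/2}$ and $\delta\downarrow m/N$. For $k=1$, use $w^{(0)},v^{(0)}$ instead. ∎

This proof allows the whole budget $\sum_l a_l\le1$ to be spent at one threshold. Among many thresholds, however, there is one near which little is spent. This is the origin of the logarithm in (3).

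**Proposition 2.** *Let $2<q\le\infty$, $A\in\mathbb R^{m\times N'}$ and $m/N'<\delta\le3/4$. For every integer $\Lambda\ge1$ there are vectors $w,v$ with $Aw=Av$ and a real number $1\le s\le C\,16^\Lambda$ such that*
$$
\#\operatorname{supp}w\le s,\qquad \|w\|_2^2\ge c\Lambda s,\qquad
\|v\|_q\le C\delta^{1-1/q}s^{1/q},\qquad \|v\|_2^2\le\delta\Lambda s.
$$
*The positive constants $c,C$ depend only on $q$.*

*Proof.* Apply Lemma 3 with $t_l=2^{-l}$. Put $\gamma=1-2/q\in(0,1]$ and
$$
G=\sum_{\nu\in\mathbb Z}2^{-\gamma|\nu|},\qquad b_j=\sum_{l\ge0}2^{-\gamma|l-j|}a_l.
$$
Since $\sum_jb_j\le G$, some $j\in\{\Lambda,\dots,2\Lambda-1\}$ has $b_j\le G/\Lambda$. By (4) and $4^j\ge\Lambda$,
$$
\#\operatorname{supp}w^{(j)}\le1+\sum_{l<j}4^{l+1}a_l\le1+4^{j+1}b_j\le(1+4G)\frac{4^j}\Lambda=:s.
$$
Moreover, $a_{j+\nu}\le2^{\gamma\nu}G/\Lambda$ for $\nu\ge0$. Since $v^{(l)}\to0$, telescoping and (5) give
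$$
\|v^{(j)}\|_q\le\sum_{\nu\ge0}\Big(\frac{\delta\,2^{\gamma\nu}G}{\Lambda}\Big)^{1/q}\big(2\delta\,2^{-j-\nu}\big)^\gamma
\le C\delta^{1-1/q}\Lambda^{-1/q}2^{-\gamma j}.
$$
Take $w=2^jw^{(j)}$ and $v=2^jv^{(j)}$. The bound on $\|v\|_q$ follows from $2^{j(1-\gamma)}=4^{j/q}$. The remaining bounds follow from $\|w\|_2^2\ge4^j/16$ and $\|v\|_2^2\le\delta4^j$. ∎

### 2.4 Imitating many spikes

We now add such pairs until the sparsity is of order $k$. To keep the noise from piling up, we discard a coordinate once it has received too much energy.

**Proposition 3.** *Let $m\le N/2$, $2\le k\le N/8$, $1\le r\le2\le q\le\infty$ and $\delta=3m/(2N)$. Let $\mu,B,\Lambda>0$. Suppose that for every $U\subset[N]$ with $|U|\ge3N/4$ there are $s\in[1,k/2]$ and vectors $w,v$ supported in $U$ with $Tw=Tv$ and*
$$
\#\operatorname{supp}w\le s,\qquad \|w\|_r^r\ge\mu s,\qquad
\|v\|_q\le B\delta^{1-1/q}s^{1/q},\qquad \|v\|_2^2\le\delta\Lambda s.
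$$
*Then*
$$
E_{q,r}(T,k)\ge\frac{(\mu k/2)^{1/r}}{\delta^{1-1/q}k^{1/q}}
\Big[B+8\Big(\frac km\Big)^{1/2-1/q}\sqrt{\Lambda\min\{q,\log N\}}\Big]^{-1}. \tag{7}
$$

*Proof.* Put $\zeta=8\delta\Lambda k/N$. We choose triples $(w^{[\nu]},v^{[\nu]},s_\nu)$ successively and stop as soon as $\sum_\nu s_\nu\ge k/2$. Thus $\sum_\nu s_\nu\le k$ throughout.

Before each choice, exclude the supports of the earlier $w^{[\nu]}$. Also exclude every $j$ at which the earlier noise vectors satisfy $\sum_\nu|v_j^{[\nu]}|^2>\zeta$. The first rule removes at most $k\le N/8$ indices, and the second at most $\delta\Lambda k/\zeta=N/8$. The hypothesis therefore supplies the next triple on the remaining set.

For independent uniform signs $\epsilon_\nu$, let $w=\sum\epsilon_\nu w^{[\nu]}$ and $v=\sum\epsilon_\nu v^{[\nu]}$. Then $Tw=Tv$ and $w\in\Sigma_k$. The supports of the $w^{[\nu]}$ are disjoint, so $\|w\|_r^r\ge\mu k/2$.

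Split $v=v'+v''$, where $v'_j$ is the last nonzero term of $\sum_\nu\epsilon_\nu v_j^{[\nu]}$, or zero if there is none. Since $|v'_j|\le\max_\nu|v_j^{[\nu]}|$, we have
$$
\|v'\|_q\le B\delta^{1-1/q}k^{1/q}.
$$
The index $j$ had not been excluded when its last nonzero term was chosen. Hence $v''_j$ is a Rademacher sum of variance at most $\zeta$. With $t=\min\{q,\log N\}\ge2$, Khintchine's inequality gives $\mathbb E|v''_j|^t\le(t\zeta)^{t/2}$. For some choice of signs, therefore,
$$
\|v''\|_q\le\|v''\|_t\le N^{1/t}\sqrt{t\zeta}\le eN^{1/q}\sqrt{t\zeta}
\le8\,\delta^{1-1/q}k^{1/q}\Big(\frac km\Big)^{1/2-1/q}\sqrt{\Lambda t}.
$$
The last step uses $N\ge m/\delta$. Lemma 1 now gives (7). ∎

*Proof of the lower bound in Theorem 1.* Proposition 1 covers $r>2$. It also covers every $r$ when $k\le k_0(q)$, for any fixed $k_0(q)$. So let $r\le2$ and $k>k_0(q)$.

For $N\ge N_0(\theta)$ we have $k\le N/8$. Every submatrix of $T$ with $N'\ge3N/4$ columns satisfies $m/N'<\delta=3m/(2N)\le3/4$. We verify the hypothesis of Proposition 3 on such a submatrix.

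- For $r<2$, use $w^{(0)},v^{(0)}$ from Lemma 3, with $s=\Lambda=B=1$ and $\mu=4^{-r}$.
- For $r=2<q$, use Proposition 2 with $\Lambda=\lfloor\frac18\log_2k\rfloor$. Then $\mu=c\Lambda$, $B=C$, and $s\le C\sqrt k\le k/2$ if $k_0(q)$ is large enough.

If $q=2$, we are in the first case and the bracket in (7) equals $1+8\sqrt2$. If $q>2$, it is bounded because $k/m\le N^{-\theta}$ and $\Lambda\le\log N$. Thus (7) gives the lower bound in (3). ∎

## 3 Optimal measurements: partitions at several scales

### 3.1 Construction of the matrix

Let $L\ge1$ be an integer such that
$$
2^{16}Lk\,N^{3/L}\le m\le N,\qquad\text{and put}\qquad n=\Big\lceil2^{15}L^2\,\frac{kN}m\Big\rceil. \tag{8}
$$
We make no attempt to optimize the constants. In this section $\Lambda=1+\lfloor\log_4k\rfloor$. For each *level* $0\le l<\Lambda$, define
$$
\rho_l=\max\Big\{\frac1{(l+1)^2},\ \frac1\Lambda,\ \frac1{(\Lambda-l)^2}\Big\},\qquad
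c_l=\frac{4^l}{\rho_l},\qquad d_l=34L\,2^l,\qquad M_l=\Big\lfloor\frac{\rho_lm}{10d_l}\Big\rfloor.
$$
The three terms in $\rho_l$ will serve the cases $r<2$, $r=2$ and $r>2$. We have $\sum_l\rho_l<5$ and $\rho_{l+1}\le4\rho_l$, so
$$
1=c_0\le c_1\le\dots\le c_{\Lambda-1}=4^{\Lambda-1}\in(k/4,k].
$$
By (8), $\rho_lm/(10d_l)\ge m/(340Lk)\ge1$. Consequently,
$$
\frac{d_l}{M_l}\le\frac{20d_l^2}{\rho_lm}=23120\,\frac{L^2c_l}m. \tag{9}
$$

At level $l$, draw $d_l$ uniformly random maps $[N]\to[M_l]$, with all maps independent. Cut each fibre into pieces of size $\lceil N/M_l\rceil$ and at most one smaller piece. We call these pieces *cells of level $l$*, and we regard cells from different maps as different. Each map produces at most $2M_l$ cells, so there are at most $\sum_l2M_ld_l\le m$ cells altogether.

The rows of $T$ are the indicator vectors of the cells, padded with zero rows. Each column has at most $68L\sqrt k$ nonzero entries.

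**Theorem 2.** *Assume (8). With probability at least $1-2/N$, every $h\in\ker T$ satisfies*
$$
\|h\|_{(k)}\le\tfrac1{16}\|h\|_{(n)}, \tag{10}
$$
$$
\|h\|_{r,k}\le C_r\,\frac{\kappa_r(k)}k\,\|h\|_{(n)}\qquad(1\le r\le\infty), \tag{11}
$$
*where $C_r$ depends only on $r$.*

This should be compared with the inequality $\|h\|_2\le Ck^{-1/2}\|h\|_1$ of Kashin and of Garnaev and Gluskin [15, 11]. The right-hand side of (11) involves only $n\asymp L^2kN/m$ coordinates. We prove the theorem after two intermediate steps.

### 3.2 Selecting cells with little overlap

A set $S\subset[N]$ with labels $l(i)\in\{0,\dots,\Lambda-1\}$ is *admissible* if $\sum_{i\in S}c_{l(i)}\le k$. By (9), every admissible set satisfies
$$
\sum_{i\in S}\frac{d_{l(i)}}{M_{l(i)}}\le\xi:=23120\,\frac{L^2k}m. \tag{12}
$$
An index $i\in S$ *owns* the $d_{l(i)}$ cells of level $l(i)$ that contain it. Let $\mathcal C(S)$ be the family of cells with at least one owner in $S$.

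**Lemma 4.** *With probability at least $1-2/N$, all admissible $S$ and all sets $U$ with $S\subset U\subset[N]$ satisfy*
$$
\sum_{Q\in\mathcal C(S)}\big(|Q\cap U|-1\big)\le L|U|. \tag{13}
$$

*Proof.* Fix $U\ne\emptyset$, $S$ and the labels, and let $S_l$ consist of the indices with label $l$. For each map $g$ of level $l$, reveal its values one at a time, first on $S_l$ and then on $U\setminus S_l$. Call a step a *hit* if it repeats a value of $g$ already revealed on $S_l$.

A fibre $F$ meeting $S_l$ produces exactly $|F\cap U|-1$ hits, and its cells contribute at most this number to (13). Other fibres contribute nothing. It is therefore enough to bound the number of hits.

Given the past, a step of level $l$ is a hit with probability at most $|S_l|/M_l$. By (12), these deterministic bounds sum to at most $\xi|U|$ over all steps. A union bound over sets of $t=L|U|$ steps shows that the probability of at least $t$ hits is at most
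$$
\frac{(\xi|U|)^t}{t!}\le\Big(\frac{e\xi}L\Big)^{L|U|}\le\Big(\frac{2^{16}Lk}m\Big)^{L|U|}\le N^{-3|U|}.
$$
For $|U|=j$ there are at most $(N(\Lambda+1))^j\le N^{2j}$ choices of $U$, $S$ and the labels. The total failure probability is at most $\sum_{j\ge1}N^{-j}\le2/N$. ∎

**Proposition 4.** *On the event of Lemma 4, every $h\in\ker T$ and every admissible $S$ satisfy*
$$
\sum_{i\in S}2^{l(i)}|h_i|\le\tfrac1{16}\|h\|_{(n)}. \tag{14}
$$

*Proof.* For nonempty $U\subset[N]$, call a cell $Q$ *shared in $U$* if $Q\in\mathcal C(S\cap U)$ and $|Q\cap U|\ge2$. The set $S\cap U$ is admissible, so (13) shows that the numbers $|Q\cap U|$ of the shared cells sum to at most $2L|U|$. Hence some $j\in U$ lies in at most $2L$ shared cells.

Starting from $U=[N]$, remove such an index repeatedly until nothing is left. Let $U_j$ be the current set just before $j$ is removed. For $i\in S$, let $\mathcal F_i$ consist of the cells $Q$ owned by $i$ with $Q\cap U_i=\{i\}$. Every other cell owned by $i$ is shared in $U_i$, so
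$$
|\mathcal F_i|\ge d_{l(i)}-2L\ge32L\,2^{l(i)}.
$$

If $Q\in\mathcal F_i$, then $i$ is the last element of $Q$ to be removed. In particular, the families $\mathcal F_i$ are disjoint. Moreover, if $j\in Q\setminus\{i\}$, then $i,j\in U_j$, so $Q$ is shared in $U_j$. Each $j$ therefore belongs to at most $2L$ of the sets $Q\setminus\{i\}$ with $i\in S$ and $Q\in\mathcal F_i$. By (12), the union of these sets has at most
$$
\sum_{i\in S}d_{l(i)}\frac N{M_{l(i)}}\le N\xi\le n
$$
elements.

Since $Th=0$, we have $|h_i|\le\sum_{j\in Q\setminus\{i\}}|h_j|$ for each $Q\in\mathcal F_i$. Summing over all $i$ and $Q$ gives $32L\sum_{i\in S}2^{l(i)}|h_i|\le2L\|h\|_{(n)}$. ∎

### 3.3 The localized kernel inequality

*Proof of Theorem 2.* Work on the event of Lemma 4. Let $h\ne0$ and normalize $\|h\|_{(n)}=k$.

Put $s_l=\lfloor k/c_l\rfloor$. Then $s_l\ge k/(2c_l)$, $k=s_0\ge s_1\ge\cdots$, and $1\le s_{\Lambda-1}\le3$. The positions of the $s_l$ largest entries of $h$, all labelled $l$, form an admissible set. For $l=0$, inequality (14) is exactly (10). For general $l$ it gives the first of the bounds
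$$
h^*_{s_l}\le2^l/\rho_l,\qquad h_1^*\le\sqrt k. \tag{15}
$$
The second follows by giving the largest entry alone the label $\Lambda-1$. This proves (11) for $r=\infty$.

For finite $r\ne2$, group the indices into the ranges $s_l<j\le s_{l-1}$. Since $s_{l-1}\le4^{1-l}k$, (15) yields
$$
\|h\|_{r,k}^r\le3k^{r/2}+4k\sum_{l=1}^{\Lambda-1}2^{l(r-2)}\rho_l^{-r}.
$$
If $r<2$, the sum is at most $C_r$ because $\rho_l\ge(l+1)^{-2}$. If $r>2$, it is at most $C_r2^{\Lambda(r-2)}\le C'_rk^{r/2-1}$ because $\rho_l\ge(\Lambda-l)^{-2}$. In both cases (11) follows.

For $r=2$ we use all levels at once. Let $S=\{i:|h_i|\ge\Lambda\}$ and choose labels by
$$
2^{l(i)}\le|h_i|/\Lambda<2^{l(i)+1}.
$$
By (15), $4^{l(i)}\le k/\Lambda^2$. Thus $l(i)<\Lambda$, and the numbers $g_i=\Lambda4^{l(i)}$ satisfy $c_{l(i)}\le g_i\le k$.

Suppose that $\sum_{i\in S}g_i>k$. Then some $S'\subset S$ has $k/2\le\sum_{S'}g_i\le k$: take a single term if one is at least $k/2$, and otherwise add terms until the sum reaches $k/2$. This set is admissible, but
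$$
\sum_{i\in S'}2^{l(i)}|h_i|\ge\sum_{i\in S'}g_i\ge k/2,
$$
contrary to (14). Hence $\sum_Sg_i\le k$, and $\sum_Sh_i^2\le4\Lambda\sum_Sg_i\le4\Lambda k$. The entries outside $S$ contribute at most $\Lambda\|h\|_{(k)}\le\Lambda k$ to $\|h\|_{2,k}^2$. Therefore $\|h\|_{2,k}^2\le5\Lambda k$, as required. ∎

## 4 Multi-penalty reconstruction and parameter choice

In Sections 4.1 and 4.2, $T$ is a nonzero matrix satisfying (10) and (11) with $n\ge256k$, as supplied by Theorem 2. We denote its smallest nonzero singular value by $\sigma$. The proofs adapt the standard null space argument [10] to two penalties.

### 4.1 Error of the minimizers of $J_{p,q}$

**Theorem 3.** *Assume (1) with $\eta>0$. Let $0\le p\le1$, put $\tau=n^{1-1/q}\eta/k$, and choose $\alpha,\beta>0$ such that*
$$
\alpha k\tau^p=\beta\eta^q\le\sigma^2\eta^2. \tag{16}
$$
*Then every pair with $J_{p,q}(u,v)\le J_{p,q}(u^\dagger,v^\dagger)$, and in particular every global minimizer, satisfies*
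$$
\|u-u^\dagger\|_r\le C_r\,\kappa_r(k)\,\tau\qquad(1\le r\le\infty).
$$

*Proof.* Let $z$ be the solution of $Tz=T(u+v)-y$ of least Euclidean norm, so that $\|Tz\|_2\ge\sigma\|z\|_2\ge\sigma\|z\|_q$. Put
$$
w=u-u^\dagger,\qquad \tilde v=v-v^\dagger-z,\qquad X=\max\Big\{1,\frac{\|w\|_{(k)}}{k\tau}\Big\}.
$$
Then $h=w+\tilde v\in\ker T$. Since $u^\dagger\in\Sigma_k$, subadditivity and concavity of $t\mapsto t^p$ give
$$
\|u\|_p^p-\|u^\dagger\|_p^p\ge\sum_{j>k}(w_j^*)^p-\sum_{j\le k}(w_j^*)^p\ge\sum_{j>k}(w_j^*)^p-k(X\tau)^p.
$$
Insert this into the comparison of the two values of $J_{p,q}$ and divide by $\beta\eta^q$. By (16),
$$
\Big(\frac{\|z\|_q}\eta\Big)^2+\Big(\frac{\|v\|_q}\eta\Big)^q+\frac1{k\tau^p}\sum_{j>k}(w_j^*)^p\le1+X^p\le2X^p.
$$
Thus $\|z\|_q$ and $\|v\|_q$ are at most $2X\eta$, and $\|\tilde v\|_q\le5X\eta$. Since $w_k^*\le X\tau$, we also get $\sum_{j>k}w_j^*\le2Xk\tau$, and hence $\|w\|_1\le3Xk\tau$.

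Hölder's inequality and $(k/n)^{1-1/q}\le1/16$ now give
$$
\|\tilde v\|_{(n)}\le5Xk\tau,\qquad \|\tilde v\|_{(k)}\le\tfrac5{16}Xk\tau,\qquad \|h\|_{(n)}\le8Xk\tau.
$$
By (10), $\|w\|_{(k)}\le\|h\|_{(k)}+\|\tilde v\|_{(k)}\le\frac{13}{16}Xk\tau$. This forces $X=1$.

The numbers $w_j^*$, $j>k$, are therefore at most $\tau$ and sum to at most $2k\tau$. Using (11), we conclude that
$$
\|w\|_r\le\|h\|_{r,k}+\|\tilde v\|_{r,k}+2k^{1/r}\tau
\le8C_r\kappa_r(k)\tau+5k^{(1/r-1/q)_+}\eta+2k^{1/r}\tau.
$$
The claim follows because $\eta\le k^{1/q}\tau$ and $k^{\max\{1/r,1/q\}}\le2\kappa_r(k)$. ∎

*Proof of the upper bound in Theorem 1.* Take $L=\lceil6/\theta\rceil$. If $m\ge kN^\theta$, then (8) holds as soon as $N^{\theta/2}\ge2^{16}L$. Theorem 2 supplies a matrix with $n\le C_\theta kN/m$. Theorem 3 with $p=1$ and $\eta=1$ gives the upper bound in (3). ∎

**Remark 1.** The choice $L=\lceil\log N\rceil$ covers all $Ck\log N\le m\le N/2$, at the cost of a factor $O(\log^2N)$ in the upper bound. The bracket in (7) is always $O(\log N)$. Hence (3) holds up to logarithmic factors in this larger range. We do not determine those factors when $m/k=N^{o(1)}$.

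### 4.2 A choice that requires no knowledge of the noise

For $p=1$ and $q=\infty$, the equality in (16) reads $\beta/\alpha=n$ and does not involve $\eta$. Letting $\alpha\to0$ along this ray leads to the linear program
$$
\text{minimize}\quad\|u\|_1+n\|v\|_\infty\qquad\text{subject to}\quad T(u+v)=y. \tag{17}
$$

**Theorem 4.** *Let $y=T(u^\dagger+v^\dagger)$ with $u^\dagger\in\Sigma_k$ and arbitrary $v^\dagger$. Every solution of (17) satisfies, simultaneously for all $1\le r\le\infty$ and $2\le q\le\infty$,*
$$
\|u-u^\dagger\|_r\le C_r\frac{\kappa_r(k)}k\|v^\dagger\|_{(n)}+\|v^\dagger\|_{r,k}
\le C'_r\frac{\kappa_r(k)}k\,n^{1-1/q}\|v^\dagger\|_q.
$$

*Proof.* Put $H=\|v^\dagger\|_{(n)}$, $w=u-u^\dagger$ and $R=\|w\|_1+n\|v\|_\infty$. Let $\bar v$ be $v^\dagger$ with its entries clipped at modulus $(v^\dagger)^*_n$. Then $\|v^\dagger-\bar v\|_1+n\|\bar v\|_\infty=H$. Comparison with the feasible pair $(u^\dagger+v^\dagger-\bar v,\bar v)$ gives $\|u\|_1+n\|v\|_\infty\le\|u^\dagger\|_1+H$, and hence
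$$
R\le2\|w\|_{(k)}+H.
$$
The kernel vector $h=w+v-v^\dagger$ satisfies $\|h\|_{(n)}\le R+H$. By (10),
$$
\|w\|_{(k)}\le\tfrac1{16}(R+H)+\tfrac kn R+H\le\tfrac18R+\tfrac{17}{16}H.
$$
The two inequalities imply $R\le5H$.

The entries of $w$ beyond the $k$ largest have $\ell_r$-norm at most $k^{1/r-1}R$. The same bound holds for $\|v\|_{r,k}$. Thus
$$
\|w\|_r\le\|h\|_{r,k}+\|v^\dagger\|_{r,k}+2k^{1/r-1}R,
$$
and (11) proves the first estimate. The second follows from Hölder's inequality, as at the end of the proof of Theorem 3. ∎

### 4.3 Support identification and instance optimality

**Corollary 1.** *For $m,N,k$ as in Theorem 1, each of the following quantities has order $(N/m)^{1-1/q}k^{1/2-1/q}$.*

1. *For $2\le q\le\infty$: the infimum of all $a$ such that, for some $T\in\mathbb R^{m\times N}$, the datum $T(u+v)$ determines $\operatorname{supp}u$ whenever $\|v\|_q\le1$ and $u\in\Sigma_k$ has all its nonzero entries of modulus at least $a$.*
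2. *For $2<q\le\infty$: the infimum of all $K$ such that some $T\in\mathbb R^{m\times N}$ and some map $D$ satisfy $\|x-D(Tx)\|_q\le K\min_{u\in\Sigma_k}\|x-u\|_q$ for all $x$.*

*Proof.* For the upper bound in 1, use Theorem 4 with $r=\infty$ and keep the entries of modulus larger than $a/2$.

Conversely, let $a>0$ be below the bound of Proposition 1. After rescaling, its proof supplies $w\in\Sigma_k$ and $v$ with $Tw=Tv$, $w_i\ge a$ and $\|v\|_q\le1$. Choose $u'$ with support $\operatorname{supp}w\setminus\{i\}$ and sufficiently large entries. Then $u'$ and $u'+w$ both belong to the signal class and have different supports, while $T(u'+v)=T(u'+w)$.

The upper bound in 2 follows from Theorem 4 with $r=q$. For the lower bound, the triangle inequality gives $E_{q,q}(T,k)\le K+1$. Testing on $\pm h$ for a nonzero $h\in\ker T$ gives $K\ge1$. Hence $K\ge E_{q,q}(T,k)/2$, and Proposition 1 applies. ∎

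For the signal classes of [14], which correspond to $q=\infty$, the best signal-to-noise ratio over all matrices and methods is thus of order $(N/m)\sqrt k$.

### 4.4 Comparison with Gaussian measurements

The following is a consequence of the classical existence of Kashin representations [15, 18]. We include the short argument.

**Proposition 5.** *Let $m\le N/2$ and let $T$ have independent standard Gaussian entries. With probability at least $1-2e^{-cm}$, for all $k\ge1$, $q\ge2$ and $r\ge1$,*
$$
E_{q,r}(T,k)\ge\tfrac1{40}\,(N/m)^{1-1/q}\,m^{1/2-1/q}.
$$

*Proof.* Put $\Phi(T)=\min_{\|z\|_2=1}\|T^*z\|_1$. Gordon's min–max inequality [13] gives
$$
\mathbb E\Phi(T)\ge N\sqrt{2/\pi}-\sqrt{Nm}\ge0.09N.
$$
The function $\Phi$ is $\sqrt N$-Lipschitz in the Frobenius norm. By Gaussian concentration [17], both $\Phi(T)\ge N/20$ and $\|T\mathbf e_1\|_2\le2\sqrt m$ hold with the stated probability.

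The support function of $T([-1,1]^N)$ is $\|T^*z\|_1$, so this set contains the Euclidean ball of radius $N/20$. Hence $T\mathbf e_1=Tv$ for some $v$ with $\|v\|_q\le N^{1/q}\|v\|_\infty\le40\sqrt m\,N^{1/q-1}$. Apply Lemma 1. ∎

For $r\ge2$, this matches the upper bound recalled in the introduction, which uses only the Euclidean norm of the noise. With Gaussian measurements, an $\ell_q$-bound therefore improves the worst-case error by at most a constant over the Euclidean bound that it implies. This is consistent with the experiments of [19], although those concern random noise.

### 4.5 Resulting guideline

When a sparse signal must be separated from arbitrary bounded noise, and $m,N,k$ are as in Theorem 1, the following procedure is optimal up to constants.

1. Measure with the matrix of Section 3.1, with $L=\lceil6/\theta\rceil$.
2. If $q$ and $\eta$ are known, minimize $J_{1,q}$ with parameters satisfying (16). Otherwise solve (17).
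3. If the support is required, threshold the reconstructed $u$ at half the smallest signal amplitude.

Global minimizers with $p<1$ attain the same error order, and Theorem 1 shows that they cannot improve it. For $p<1$ we make no claim that iterative thresholding reaches the sublevel set required in Theorem 3.
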